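# MINIMAX CHOICE OF THE MOMENT OF PREDICTION OF A SAMPLE DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**1.** Suppose that $N\ge 2$ real random variables $X_1,\dots,X_N$, with unknown joint distribution, are revealed one at a time. At a moment of his choice the statistician stops and predicts the sample distribution function of all the variables not yet seen. If he stops early he knows little, and if he stops late he must predict a small and erratic sample. Trybuła [11] found the minimax predictor for independent, identically distributed (i.i.d.) variables when the sizes of the seen and the unseen sample are prescribed. We ask where the cut between the two samples should be made, and whether it helps to look at the data before deciding.

The loss is the squared error integrated against a probability measure, and randomization is allowed. The answers are as follows.

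- For i.i.d. or exchangeable variables we solve the problem for every $N$. One should stop after about $(N-\sqrt N)/2$ observations, and the minimax risk is very nearly $(1+\sqrt N)^{-2}$. Randomization is needed exactly when $N$ differs from a perfect square by 1.
- With no assumption on the variables we again solve the problem for every $N$. A minimax procedure stops at a random moment and uses only the last observation. Its risk decreases to $1/16$ as $N\to\infty$, whereas without data the minimax risk is $1/4$.
- For stationary sequences the minimax risk is asymptotic to $1/(2\ln N)$.

In the first two cases nothing is gained by letting the moment of stopping depend on the data. In the third nothing is gained to first order.

**2.** For $0\le m\le N-1$ we write $n=N-m$ and
$$\hat F_m(t)=\frac1n\sum_{j=m+1}^N 1\{X_j\le t\}.$$
A *procedure* $d=(\tau,\Phi)$ consists of a moment $\tau\in\{0,\dots,N-1\}$ and a real function $\Phi(t)$. The event $\{\tau=m\}$, and on this event the function $\Phi$, depend measurably on $X_1,\dots,X_m$ and on an independent random element $\omega$. The procedure is *non-randomized* if it does not use $\omega$. It is *blind* if $\tau$ depends on $\omega$ only.

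Let $W$ be a probability measure on the line. The risk under the joint distribution $P$ is
$$R(P,d)=\mathrm E\int[\hat F_\tau(t)-\Phi(t)]^2\,dW(t).$$
We denote by $V_N^{\rm iid}$, $V_N^{\rm ex}$, $V_N^{\rm st}$, $V_N^{\rm all}$ the value of $\inf_d\sup_P R(P,d)$ when $P$ ranges, respectively, over i.i.d. laws, exchangeable laws, laws of segments of strictly stationary sequences, and all laws.

It is convenient to pass to signs. Put
$$Z_j(t)=2\cdot1\{X_j\le t\}-1,\qquad \bar Z_m=\frac{Z_{m+1}+\dots+Z_N}{n},\qquad \varphi=2\Phi-1 .$$
Then
$$R(P,d)=\frac14\int \mathrm E(\bar Z_\tau-\varphi)^2\,dW. \tag{1}$$

**3.** We begin with two families of blind procedures which contain procedures of constant risk.

For $s>0$, the procedure $d_{m,s}$ stops at $m$ and uses $\varphi=(Z_1+\dots+Z_m)/(m+s)$.

Given $u_1,\dots,u_{N-1}>0$ and $u_N=0$, put
$$T_1=1,\qquad T_{n+1}=\frac{u_n}{1+u_n}\,T_n,\qquad w_n=T_n-T_{n+1}>0\qquad(1\le n\le N).$$
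The procedure $d_u$ stops at $m=N-n$ with probability proportional to $n^2w_n$. It uses $\varphi=u_nZ_m/n$, where $\varphi=0$ for $m=0$.

**THEOREM 1.** (i) *For the procedure $d_{m,s}$ and any exchangeable signs $Z_1,\dots,Z_N$,*
$$\mathrm E(\bar Z_m-\varphi)^2=\frac{s^2}{(m+s)^2}+\kappa_m(s)\,(1-\mathrm EZ_1Z_2),\qquad \kappa_m(s)=\frac1n+\frac{m-s^2}{(m+s)^2}. \tag{2}$$
*Hence a mixture of such procedures in which $\kappa_m(s)$ has mean zero has the same risk for all exchangeable laws.*

(ii) *For the procedure $d_u$, the quantity $\mathrm E(\bar Z_\tau-\varphi)^2$ is the same for all sequences of signs. Hence $R(P,d_u)$ does not depend on $P$.*

**Proof.** (i) For exchangeable signs with $\mathrm EZ_1Z_2=\rho$ we have
$$\mathrm E\Big(\sum c_jZ_j\Big)^2=(1-\rho)\sum c_j^2+\rho\Big(\sum c_j\Big)^2 .$$
Here $\sum c_j^2=1/n+m/(m+s)^2$ and $\sum c_j=s/(m+s)$, which gives (2).

(ii) For a fixed sequence of signs the quantity is a fixed multiple of
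$$\sum_{n=1}^N w_n\,(Z_{N-n+1}+\dots+Z_N-u_nZ_{N-n})^2 .$$
Let $1\le i<j\le N$ and $r=N-i$. The coefficient of $Z_iZ_j$ in this sum is
$$2\sum_{n>r}w_n-2w_ru_r=2T_{r+1}-2T_{r+1}=0 .$$
Only the squares $Z_i^2=1$ remain. ∎

**4.** We now define strategies for nature. Let $\zeta=(\zeta_1,\dots,\zeta_N)$ be random signs and let $\bar\zeta_m$ be the mean of the last $n$ of them. Put
$$\varrho(\zeta)=\inf \mathrm E(\bar\zeta_\tau-\varphi)^2,$$
the infimum being over all procedures which observe $\zeta$ and name a number $\varphi$. For a given $\tau$ the best $\varphi$ is the conditional mean. It yields $\mathrm E\sigma_\tau^2$, where $\sigma_m^2=\operatorname{Var}(\bar\zeta_m\mid\zeta_1,\dots,\zeta_m)$.

Let $P_c$ be the law of the variables $X_j=-c\zeta_j$, with $c>0$. Then $Z_j(t)=\zeta_j$ for $-c\le t<c$. By (1), every procedure satisfies
$$R(P_c,d)\ge\tfrac14\,\varrho(\zeta)\,W([-c,c)).$$
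Letting $c\to\infty$, we obtain the following.

**LEMMA 1.** *If every $P_c$ belongs to a given class of laws, or is a mixture of laws from that class, then the minimax risk over the class is at least $\varrho(\zeta)/4$.*

Put
$$h_m(s)=\frac1n+\frac1{m+s}=\frac{4(N+s)}{(N+s)^2-(n-m-s)^2}. \tag{3}$$
The difference $n-m$ moves in steps of 2. Therefore any $m$ with $|n-m-s|\le1$ minimizes $h_m(s)$.

**LEMMA 2.** *Let $p$ have the beta distribution with both parameters $s/2$. Given $p$, let the $\zeta_j$ be independent and equal to $1$ with probability $p$. Then*
$$\varrho(\zeta)=\frac{s}{s+1}\min_m h_m(s).$$
*A procedure attains this value if and only if, almost surely, it stops at a minimizing $m$ and uses $\varphi=(\zeta_1+\dots+\zeta_m)/(m+s)$.*

**Proof.** After $m$ observations $p$ has a beta distribution whose parameters sum to $m+s$, and the stated $\varphi$ is the conditional mean of $\bar\zeta_m$. Put
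$$A_m=\mathrm E[4p(1-p)\mid\zeta_1,\dots,\zeta_m]>0 .$$
For a beta distribution, the variance equals $\mathrm E\,p(1-p)$ divided by the sum of the parameters. Hence
$$\sigma_m^2=\frac{A_m}n+\frac{A_m}{m+s}=A_mh_m(s).$$
Since $A_m$ is a martingale, $\mathrm EA_\tau=A_0=s/(s+1)$ for every $\tau$. The assertions follow. ∎

The second strategy is built from the recursion
$$u_0=0,\qquad u_n=\sqrt{(1+u_{n-1})^2-(2n-1)v}\,. \tag{4}$$

**LEMMA 3.** *For each $N\ge1$ there is exactly one $v=v_N\ge 0$ for which (4) gives $u_1,\dots,u_{N-1}>0$ and $u_N=0$. Moreover, $1=v_1>v_2>\dots>1/4$.*

**Proof.** For $v=1/4$ we have $u_n>(n-1)/2$ for all $n$. This follows by induction from the identity $(n/2)^2-(2n-1)/4=(n-1)^2/4$.

Clearly $v_1=1$. Suppose that $v_{N-1}>1/4$ and that $u_{N-1}$ is continuous and strictly decreasing on $[0,v_{N-1}]$, vanishing at the right end. Then the radicand defining $u_N$ is continuous and strictly decreasing on this interval, and it is positive at $1/4$. At $v_{N-1}$ it equals $1-(2N-1)v_{N-1}$. This is negative, because $(2N-3)v_{N-1}=(1+u_{N-2})^2\ge1$. So the radicand has a single zero $v_N\in(1/4,v_{N-1})$, and the induction continues. ∎

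For example, $v_2=3/4$ and $v_3\approx0.642$.

**LEMMA 4.** *Let $u$ be given by (4) with $v=v_N$. Let $\zeta$ be the Markov chain in which $\zeta_1$ is a fair sign and*
$$\mathrm E(\zeta_{m+1}\mid\zeta_1,\dots,\zeta_m)=\frac{u_n}{1+u_{n-1}}\,\zeta_m\qquad(1\le m\le N-1).$$
*Then for every $m$ the conditional mean of $\bar\zeta_m$ is $u_n\zeta_m/n$ (zero for $m=0$), and $\sigma_m^2=v_N$. In particular, $\varrho(\zeta)=v_N$.*

**Proof.** The chain exists, since $0\le u_n<1+u_{n-1}$. We use induction on $n$.

Given $\zeta_1,\dots,\zeta_{m+1}$, the sum $\zeta_{m+1}+\dots+\zeta_N$ has mean $(1+u_{n-1})\zeta_{m+1}$ and variance $(n-1)^2v_N$. This is trivial for $n=1$, and otherwise it is the induction hypothesis. Given only $\zeta_1,\dots,\zeta_m$, the sum therefore has mean $u_n\zeta_m$. By (4), its variance is
$$(n-1)^2v_N+(1+u_{n-1})^2-u_n^2=n^2v_N. \qquad ∎$$

**5.** In this section we match the procedures of Section 3 with the strategies of Section 4.

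**THEOREM 2.** *For every $N\ge2$ we have $V_N^{\rm iid}=V_N^{\rm ex}$, and the following procedures are minimax for both classes.*

(a) *Suppose that $N$ is not of the form $k^2\pm1$. Let $m$ be the integer nearest to $(N-\sqrt N)/2$, and let*
$$s=\frac{m+\sqrt{mn(N-1)}}{n-1}.$$
*Then $d_{m,s}$ is minimax, and $V_N^{\rm iid}=s^2/[4(m+s)^2]$.*

(b) *Suppose that $N=k^2+e$, where $k$ is a positive integer and $e=\pm1$. Put $M=N+k$ and $m_\pm=(N-k\pm1)/2$. Then it is minimax to use $d_{m_+,k}$ with probability*
$$\frac12-\frac e4+\frac1{4M}$$
*and $d_{m_-,k}$ otherwise, and*
$$V_N^{\rm iid}=\frac{kM}{(k+1)(M^2-1)}.$$
*The minimax risk among non-randomized procedures is strictly larger.*

*In both cases*
$$1\le(1+\sqrt N)^2\,V_N^{\rm iid}\le\frac{N^2}{N^2-1}. \tag{5}$$

**Proof.** It suffices to find a mixture of procedures $d_{m,s}$, with a common $s$, such that $\kappa_m(s)$ has mean zero and $|n-m-s|\le1$ for every $m$ used. Indeed, by Theorem 1 such a mixture has constant risk on exchangeable laws. Applying it to the signs of Lemma 2, we see that the constant is
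$$\frac{\varrho(\zeta)}4=\frac{s\,h_m(s)}{4(s+1)} .$$
By Lemma 1 no procedure does better, even on i.i.d. laws.

Expansion gives
$$\begin{aligned}2n(m+s)^2\kappa_m(s)&=2\,[\,mN+2ms-(n-1)s^2\,]\\&=(N+s)(N-s^2)-(n-m-s)(N+s^2+2s).\end{aligned} \tag{6}$$

(a) Here $N\ge4$. The number $g=n-m$ has the parity of $N$ and satisfies $|g-\sqrt N|<1$. Hence $g\ge2$, $m\ge1$ and $n\ge 2$. By the first line of (6), the stated $s$ is the only positive zero of $\kappa_m$.

The numbers $N-(g\pm1)^2$ are odd and different from $\pm1$. Write $D=N-s^2$ and evaluate (6) at two points.

- At $s=g-1$ we have $D\ge3$, and (6) equals $(N+s)(D-2)+D>0$.
- At $s=g+1$ we have $D\le-3$, and (6) equals $(N+s)(D+2)-D$. This is negative, since $N+s>3$.

Thus the zero lies in $(g-1,g+1)$, as required. The value of the risk is given by (2).

(b) Take $s=k$. For $m=m_\pm$ we have $n-m-k=\mp1$, and (6) gives
$$\kappa_{m_\pm}(k)=\frac{4}{M^2-1}\cdot\frac{Me\pm(2M-e)}{M\pm1}.$$
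For $e=1$ the second factor equals $(3M-1)/(M+1)$ at $m_+$ and $-1$ at $m_-$. For $e=-1$ it equals $1$ at $m_+$ and $-(3M+1)/(M-1)$ at $m_-$. In both cases the stated probabilities give mean zero. The value of the risk follows from (3).

Next consider non-randomized procedures for i.i.d. signs with parameter $p$. There are finitely many stopping rules, and the finitely many values of $\varphi$ may be taken in $[-1,1]$. So the minimum $v'$ of $\max_p\mathrm E_p(\bar\zeta_\tau-\varphi)^2$ is attained.

Suppose that $v'\le4V_N^{\rm iid}$. Then the minimizing procedure attains the value in Lemma 2 with $s=k$. Its risk, a polynomial in $p$, must therefore equal $4V_N^{\rm iid}$ identically. By Lemma 2 its risk at $p=0$ is one of the two distinct numbers $k^2/(m_\pm+k)^2$. But by (2), $4V_N^{\rm iid}$ is an average of these two numbers with positive weights. This contradiction shows that $v'>4V_N^{\rm iid}$.

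Now apply any non-randomized $d$ to i.i.d. variables on $\{-c,c\}$, and replace $\varphi(t)$ by its $W$-average over $[-c,c)$. Jensen's inequality gives $\sup_PR(P,d)\ge v'W([-c,c))/4$. Letting $c\to\infty$ completes (b).

Finally, in both cases (3) gives
$$V_N^{\rm iid}\le \frac{s}{(s+1)(N+s)}\cdot\frac1{1-N^{-2}} ,$$
and $(s+1)(N+s)/s\ge(1+\sqrt N)^2$. This is the upper bound in (5). The lower bound follows from Lemmas 1 and 2 with $s=\sqrt N$, since $h_m(s)\ge4/(N+s)$. ∎

**THEOREM 3.** *For every $N\ge2$ we have $V_N^{\rm all}=v_N/4$. The procedure $d_u$, with $u$ given by (4) for $v=v_N$, is minimax. Its predictor is*
$$\Phi(t)=\frac12+\frac{u_n}{n}\Big(1\{X_m\le t\}-\frac12\Big),$$
*with $\Phi=1/2$ for $m=0$. As $N\to\infty$,*
$$V_N^{\rm all}=\frac1{16}\left(1+\frac{\pi^2}{(\ln N+O(1))^2}\right). \tag{7}$$

**Proof.** By Theorem 1, $d_u$ has the same mean squared error on all sequences of signs. For the chain of Lemma 4 it uses the conditional mean, so this error is $v_N$. By (1) the risk is $v_N/4$, and by Lemma 1 it is minimax.

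To prove (7), write $v=v_N=1/4+\delta^2$ with $\delta>0$, and put
$$f(x)=x^2-x+v=(x-\tfrac12)^2+\delta^2,\qquad x_n=\frac{u_n+1/2}{n},$$
$$\bar x_n=\frac{nx_n+(n-1)x_{n-1}}{2n-1},\qquad \lambda_n=\frac{2n-1}{2n(n-1)} .$$
For $n\ge2$, recursion (4) reads $nx_n-(n-1)x_{n-1}=1-v/\bar x_n$. Subtracting $\bar x_n$ from both sides gives
$$x_{n-1}-x_n=\lambda_n\,\frac{f(\bar x_n)}{\bar x_n}. \tag{8}$$
Hence $3/2>x_1>\dots>x_N=1/(2N)$. Also $\sum_{n=2}^N\lambda_n=\ln N+O(1)$. Since $f(x)/x\ge2\sqrt v-1$ for $x>0$, summing (8) shows that $v_N\to1/4$.

Consider a step with $x_{n-1}\ge1/4$. Then $1/12\le\bar x_n\le3/2$ and $f(\bar x_n)\le4$, so
$$x_{n-1}-x_n\le24\lambda_n\sqrt{f(\bar x_n)} .$$
The function $\sqrt f$ has Lipschitz constant 1. Thus there is an absolute constant $n_0$ such that, for $n>n_0$, both $x$ and $f(x)$ vary on $[x_n,x_{n-1}]$ only by factors $1+O(\lambda_n)$. For such steps (8) gives
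$$\int_{x_n}^{x_{n-1}}\frac{x\,dx}{f(x)}=\lambda_n+O(\lambda_n^2). \tag{9}$$

As $N\to\infty$, $x_{n_0}$ tends to its value at $v=1/4$, which exceeds $1/2$ by the proof of Lemma 3. Let $n_1$ be the first index with $x_{n_1}<1/4$; then $n_1>n_0$ for large $N$. Since $f(x)/x\ge1/4$ on $(0,1/4)$, equation (8) gives $\sum_{n>n_1}\lambda_n\le1$. Summing (9) over $n_0<n\le n_1$, we obtain
$$\ln N+O(1)=\int_{x_{n_1}}^{x_{n_0}}\frac{x\,dx}{(x-\frac12)^2+\delta^2}=\frac{\pi}{2\delta}+O(1).$$
The last equality holds because the limits of integration lie on opposite sides of $1/2$ and stay away from it. This proves (7). ∎

**6.** We turn to stationary sequences, where we determine the minimax risk to first order only.

**THEOREM 4.** *As $N\to\infty$,*
$$V_N^{\rm st}=\frac{1+o(1)}{2\ln N},$$
*and this is attained by blind procedures.*

**Proof of the upper bound.** Let $\mathcal T$ be the compact convex set of positive semidefinite Toeplitz matrices of order $N$ with unit diagonal. For each $t$, the matrix $(\mathrm EZ_i(t)Z_j(t))$ belongs to $\mathcal T$.

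Consider finite mixtures of procedures with fixed $m$ and with $\varphi$ linear in $Z_1,\dots,Z_m$. For a second-moment matrix $\Gamma$, their mean squared error is $\operatorname{tr}(Q\Gamma)$, where $Q$ ranges over a convex set. For a bilinear function on a product of two convex sets, one of them compact, the infimum and supremum may be exchanged [10]. It therefore suffices to prove that, uniformly in $\Gamma\in\mathcal T$,
$$\min_n D_n\le\frac{2}{\ln N+O(1)}. \tag{10}$$
Here $D_n$ is the least mean squared error of a linear predictor of the mean of the last $n$ terms from the preceding ones.

Take vectors $g_1,\dots,g_N$ with Gram matrix $\Gamma$. The Gram–Schmidt process gives them coordinates $b_{ij}$, $j\le i$, with $\sum_jb_{ij}^2=1$. (We put $b_{ij}=0$ if $g_j$ lies in the span of its predecessors.) For $0\le l\le N-n$, the squared distance of $g_{l+1}+\dots+g_{l+n}$ from the span of $g_1,\dots,g_l$ is
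$$\sum_{j=l+1}^{l+n}\Big(\sum_{i=j}^{l+n}b_{ij}\Big)^2 .$$
This is at least $n^2D_n$, since $\Gamma$ is Toeplitz and a longer past can only reduce the distance.

Multiply by $n^{-2}-(n+1)^{-2}$ and sum over $n$ and $l$. An inner sum with given $j$ and with $k$ terms occurs at most once for each $n\ge k$, so its total weight is at most $k^{-2}$. Hardy's inequality
$$\sum_k\Big(\frac{c_1+\dots+c_k}{k}\Big)^2\le4\sum_k c_k^2$$
([5], Theorem 326) now gives
$$\sum_{n=1}^N(N-n+1)\frac{2n+1}{(n+1)^2}\,D_n\le4\sum_{i,j}b_{ij}^2=4N .$$
The coefficients on the left sum to $2N\ln N+O(N)$, which proves (10).

**Proof of the lower bound.** Fix integers $L\ge C\ge4$ and put
$$K=CL,\qquad H=\sum_{k=1}^K\frac1k,\qquad \psi_k=(kH)^{-1/2}\quad(1\le k\le K),\qquad B=\sum_{k=1}^K\psi_k .$$
Put $\psi_k=0$ for other $k$. Define $I$ by $CL^I\le N<CL^{I+1}$, and let $J=\lceil I/C\rceil$. The symbols $o$ and $O$ refer to $N\to\infty$ with $C,L$ fixed, and are uniform in everything else.

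For each *level* $i=0,\dots,I$ take $U_i$ uniform on $\{0,\dots,L^i-1\}$ and fair signs $\varepsilon_{i,q}$, $q\in\mathbb Z$. Take also $\eta_j$, $j\in\mathbb Z$, uniform on $[-1,1]$. All these variables are independent. Put
$$\beta_i(j)=\Big\lfloor \frac{j+U_i}{L^i}\Big\rfloor,\qquad \xi_i(j)=\sum_{k=1}^K\psi_k\,\varepsilon_{i,\beta_i(j)-k+1}.$$
The sets on which $\beta_i$ is constant are called *blocks* of level $i$. Given the $U$'s, $\xi_i(j)$ has mean 0 and variance 1, and $|\xi_i(j)|\le B$. Define
$$\mu_{I+1}(j)=0,\qquad \mu_i(j)=\mu_{i+1}(j)+a_i(\mu_{i+1}(j))\,\xi_i(j),$$
where
$$a_i(x)=\min\left\{\sqrt{\frac{1-x^2}{J+i+1}},\ \frac{1-|x|}{B}\right\}.$$
Then $|\mu_i(j)|\le1$. Let $\zeta_j=1$ if $\eta_j\le\mu_0(j)$, and $\zeta_j=-1$ otherwise. The sequence $\zeta$ is strictly stationary.

If the second term in $a_i$ is the smaller, then $1-|x|<2B^2/J$, and the first term is at most $2B/J$. Consequently,
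$$a_i(x)=\sqrt{\frac{1-x^2}{J+i+1}}+O(J^{-1}),\qquad |a_i(x)-a_i(x')|\le\sqrt{\frac{2|x-x'|}{J}}+O(J^{-1}). \tag{11}$$
Put
$$Y_i=\frac{1-\mu_i(N)^2}{J+i}.$$
Since $|\mu_i(j)-\mu_{i+1}(j)|\le BJ^{-1/2}$, we have $Y_{i+1}=Y_i+o(1/J)$. Also $0\le Y_i\le1/J$.

The *level of the moment* $m$ is 0 if $n<CL$. Otherwise it is the $i$ with $CL^i\le n<CL^{i+1}$. Fix a procedure, and let $\iota$ be the level of $\tau$. We show that no stopping rule makes $\mathrm EY_\iota$ small, and that $Y_\iota$ bounds the error from below.

*Step 1.* We claim that
$$\mathrm EY_\iota\ge \frac1{I+J+1}. \tag{12}$$
For $1\le i\le I+1$, let $\mathcal H_i$ be generated by $\omega$, the $U$'s, the $\varepsilon$'s of levels $\ge i$, and the $\zeta_j$ with $1\le j\le N-CL^i$. The event $\{\iota<i\}$ belongs to $\mathcal H_i$.

The variable $\xi_{i-1}(N)$ involves only those $\varepsilon_{i-1,q}$ with
$$q>\beta_{i-1}(N)-K=\beta_{i-1}(N-CL^i).$$
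So it still has mean 0 and variance 1 given $\mathcal H_i$. Therefore
$$\mathrm E[1-\mu_{i-1}(N)^2\mid\mathcal H_i]\ge(1-\mu_i(N)^2)\Big(1-\frac1{J+i}\Big),$$
that is, $\mathrm E(Y_{i-1}\mid\mathcal H_i)\ge Y_i$. Taking expectations in
$$Y_\iota=Y_{I+1}+\sum_{i=1}^{I+1}(Y_{i-1}-Y_i)\,1\{\iota<i\}$$
gives (12).

*Step 2.* Let $G$ be the event that $\beta_l$ is constant on $(N-CL^{i+1},N]$ whenever $i\ge1$ and $i+J^{1/4}\le l\le I$. This event depends only on the $U$'s. Its complement has probability at most
$$\sum_{i,l}CL^{i+1-l}\le2ICL^{1-J^{1/4}}=o(1).$$
Let $m$ have level $i\ge1$ and let $m<j\le N$. On $G$, the values $\mu_{i+1}(j)$ and $\mu_{i+1}(N)$ can differ only through at most $J^{1/4}$ levels. Their difference is thus at most $2BJ^{-1/4}$. By (11), on $G$,
$$a_i(\mu_{i+1}(j))=\sqrt{Y_{i+1}}+o(J^{-1/2}). \tag{13}$$

*Step 3.* Put
$$\gamma_C=\inf_{x\ge C}\ x^{-2}\sum_{1\le k\le x-3}\big(1+2^{-1/2}+\dots+k^{-1/2}\big)^2 .$$
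Then $\gamma_C\le2$, and $\gamma_C\to2$ as $C\to\infty$. For each $m$, of level $i$ say, we exhibit a $\sigma$-field $\mathcal K_m$ containing $\omega$, the $U$'s and $\zeta_1,\dots,\zeta_m$ such that, on $G$,
$$\operatorname{Var}(\bar\zeta_m\mid\mathcal K_m)\ge\frac{\gamma_C}{H}\,Y_i-o(1/J). \tag{14}$$

If $i=0$, let $\mathcal K_m$ be generated by all the variables except $\eta_N$. The conditional variance is then $JY_0/n^2\ge JY_0/K^2$, and (14) holds for large $N$.

If $i\ge1$, let $\mathcal K_m$ be generated by $\omega$, the $U$'s, the $\varepsilon$'s of levels $>i$, and $\zeta_1,\dots,\zeta_m$. Let $\ell$ be the number of blocks of level $i$ contained in $(m+L^i,N]$. Then $n/L^i-3\le\ell\le K$. Denote by $\theta_k$ the sign $\varepsilon_{i,q}$ whose index $q$ is that of the $k$-th of these blocks, counted from the right. Given $\mathcal K_m$, the $\theta_k$ are independent fair signs.

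If $j$ precedes the block of $\theta_k$, then $\mathrm E(\theta_k\zeta_j\mid\mathcal K_m)=0$. Otherwise $j>m+L^i$. For $l\le i-2$ we have $KL^l\le L^i$, so $\xi_l(j)$ involves only $\varepsilon_{l,q}$ with $q>\beta_l(m)$. These signs and $\eta_j$ can be integrated out, which gives
$$\mathrm E(\theta_k\zeta_j\mid\mathcal K_m)=\mathrm E(\theta_k\,\mu_{i-1}(j)\mid\mathcal K_m).$$

Suppose that $j$ lies in the $r$-th block, counting from the block of $\theta_k$ as the first. Changing $\theta_k$ alone from $-1$ to $1$ increases $\mu_i(j)$ by $2a_i(\mu_{i+1}(j))\psi_r=O(J^{-1/2})$. By (11), it changes $a_{i-1}(\mu_i(j))\xi_{i-1}(j)$ by only $o(J^{-1/2})$. Together with (13), this gives, on $G$,
$$\mathrm E(\theta_k\zeta_j\mid\mathcal K_m)=\psi_r\sqrt{Y_{i+1}}+o(J^{-1/2}).$$
Averaging over $m<j\le N$, we get
$$\mathrm E(\theta_k\bar\zeta_m\mid\mathcal K_m)\ge\frac{L^i}{n}(\psi_1+\dots+\psi_k)\sqrt{Y_{i+1}}-o(J^{-1/2}).$$
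By Bessel's inequality, the conditional variance of $\bar\zeta_m$ is at least the sum of the squares of these $\ell$ covariances. Since $n/L^i\ge C$ and $Y_{i+1}=Y_i+o(1/J)$, inequality (14) follows.

*Step 4.* The event $\{\tau=m\}$ and the prediction made on it are $\mathcal K_m$-measurable. Summing (14) over $m$ and using (12), we obtain
$$\mathrm E(\bar\zeta_\tau-\varphi)^2\ge\frac{\gamma_C}H\,\mathrm E(Y_\iota1_G)-o(1/J)\ge\frac{\gamma_C}{H(I+J+1)}-o(1/J).$$
Now $I\sim\ln N/\ln L$ and $J\sim I/C$. By Lemma 1,
$$\liminf_{N\to\infty}\ V_N^{\rm st}\ln N\ge\frac{\gamma_C\ln L}{4H(1+1/C)}.$$
Let $L\to\infty$, so that $(\ln L)/H\to1$, and then let $C\to\infty$. The right-hand side tends to $1/2$. ∎

**7.** For prescribed $m$ and $n$ and i.i.d. variables, the predictor in Theorem 2(a) is that of Trybuła [11]. His work extends that of Hodges and Lehmann [6] and Phadia [8]. The calculation in Theorem 1(i), the beta distributions and the passage to two distant points come from these papers. What Theorem 2 adds is the choice of the cut, and optimality among all sequential procedures. That a Bayes sequential procedure can reduce to one of fixed sample size was observed, for estimation, by Whittle and Lane [12].

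If $N=k^2$, Theorem 2 gives $m=k(k-1)/2$, $n=k(k+1)/2$, $s=k$ and the risk $(k+1)^{-2}$. This is exactly four times Phadia's minimax risk for estimating the underlying distribution function from all $N$ observations.

The minimax values in Theorems 2–4 also hold for predicting the *mean* of the remaining terms of a sequence in $[0,1]$ under squared error. For the upper bounds, take $W$ uniform on $[0,1]$, predict $\int_0^1(1-\Phi)\,dt$, and apply the Cauchy–Schwarz inequality. For the lower bounds, use the sequences $(1+\zeta_j)/2$.

In this form the problem is related to selective prediction, in which the statistician also chooses the length of the predicted segment. For arbitrary sequences, Drucker [4] obtained an error $O(1/\ln N)$ in that model, and Qiao and Valiant [9] showed that this order is best possible. Liu and Qiao [7] studied restrictions on the moment of stopping. The earlier result closest to Theorem 3 is in [9], Section 2.2: if the whole remainder must be predicted, the error is at least $1/64$. Theorem 3 replaces this bound by the exact value for every $N$, whose limit is $1/16$.

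The derivation of (7) follows the idea of de Bruijn's treatment of the finite Carleman inequality [1]. Optimization of linear predictors against positive semidefinite matrices appears in Chen, Valiant and Valiant [2]. Building a hard sequence by a martingale across scales is the method of [9]. The step variance proportional to $1-x^2$ is that of the Wright–Fisher diffusion, which arises across logarithmic scales in the work of Cox and Griffeath [3].

## SUMMARY

A statistician sees $N\ge2$ real observations in turn, stops when he wishes before the last one, and predicts the sample distribution function of the rest. The loss is the squared error integrated against a probability measure, and randomization is allowed. A minimax procedure and its risk are found for every $N$ in two cases. For i.i.d. or exchangeable observations the risk satisfies (5). For arbitrary observations it equals $v_N/4$, where $v_N$ is determined by recursion (4), and it decreases to $1/16$. In both cases the moment of stopping may be chosen independently of the data. For stationary observations the minimax risk is asymptotic to $1/(2\ln N)$.
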